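# Finite-population type I error of imputation-based randomization tests

Claude

*Autonomous unpublished manuscript*

## Abstract

The imputation-based randomization test of Han, Zhu, Liu and Deng (2024) fills in the potential outcomes that interference leaves unknown and averages the resulting Fisher *p*-values. Its type I error is at most $2\alpha$ on average over an i.i.d. population, whereas a randomization test is meant to be valid for the population in hand. We ask for how many populations the test fails. We also ask what averaging achieves, since one imputation already has average error at most $\alpha$. For every design and statistic, the type I error $A$ given the population satisfies $\mathbb E(A-\alpha)^2\le\alpha^2$, and this is the only universal constraint on the law of $A/\alpha$. With $M$ imputations, the worst-case probability that $A$ exceeds a fixed threshold has exact order $\alpha(\alpha+1/M)$. If each outcome is observed independently with probability $\rho$, this probability is $\alpha^{1+1/\rho+o(1)}$ for the fully averaged test and $\alpha^{1+1/|\log(1-\rho)|+o(1)}$ for any fixed number of imputations.

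## 1. Introduction

A Fisher randomization test is valid for every table of potential outcomes that satisfies the null hypothesis. Under interference, hypotheses such as the absence of spillover leave part of the table unknown, and the test cannot be computed. Conditional randomization tests (Aronow, 2012; Athey et al., 2018; Basse et al., 2019; Puelz et al., 2022) and pairwise comparison tests (Zhong, 2024) keep a guarantee for every table by setting some of the data aside.

Han et al. (2024) proposed to impute the unknown entries instead. Their *imputation-based randomization test* (IRT) has type I error at most $2\alpha$ when the outcomes are i.i.d. and are imputed from their true distribution. This bound averages over the population. Their simulations examine something stronger: ten populations are drawn, and the rejection rate is computed within each. Their theory also gives no reason to impute more than once, because one imputation has average error at most $\alpha$.

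The factor two goes back to Rüschendorf (1982) and Meng (1994). Rubin-Delanchy and Lawson (2014) characterized the marginal laws of posterior predictive *p*-values, and Barber and Ramdas (2026) gave factor-two bounds for Monte Carlo tests. Johnson (2007) and Gosselin (2011) studied the calibration obtained from a single posterior draw. The closest analogue of our question is training-conditional coverage in conformal prediction (Vovk, 2012), where the answer can be negative. Han et al. compare IRT with the jackknife+. Bian and Barber (2023) showed that the jackknife+ can have conditional error near one on a fraction of about $\alpha$ of the training sets.

In this paper, we show that IRT behaves differently, and that averaging is the reason. Fix $\beta\in(0,1)$. The table gives the worst-case probability, as $\alpha\to0$, of drawing a population whose type I error is at least $\beta$. Each entry is both an upper and a lower bound.

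| | Arbitrary design | Bernoulli design, observation probability $\rho$ |
|---|---|---|
| Fixed number of imputations | $\asymp\alpha$ | $\alpha^{1+1/\log\{1/(1-\rho)\}+o(1)}$ |
| Full average | $\asymp\alpha^2$ | $\alpha^{1+1/\rho+o(1)}$ |

For comparison, the $2\alpha$ bound gives the exponent $1$ through Markov's inequality, and the exponent $\beta/\rho$ through the read-$k$ inequality of Gavinsky et al. (2015). The first column is elementary. The second rests on two entropy inequalities. All proofs are in the Supplementary Material.

## 2. Preliminaries

### 2.1. Potential Outcomes and the Fisher *p*-value

There are $N$ units, and the assignment $Z$ is drawn from a known design $F$ on a finite set. The null hypothesis states that $Y_i(a)=Y_i(b)=\theta_i$ for two exposures $a,b$ and all $i$. Let $U(z)$ be the set of units that receive $a$ or $b$ under $z$, so that the experiment reveals $\theta_{U(Z)}$. For the no-spillover hypothesis of Han et al., $U(z)$ is the set of untreated units, whatever the network.

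A test statistic $T(z,\theta)$ is any real measurable function that depends on $\theta$ only through $\theta_{U(z)}$. The infeasible Fisher *p*-value
$$p(z;\theta)=F\{z':T(z',\theta)\ge T(z,\theta)\}$$
satisfies
$$F\{z:p(z;\theta)\le t\}\le t\qquad\text{for all }\theta\text{ and all }t\ge0. \tag{1}$$

### 2.2. Imputation-based Randomization Tests

As in Han et al., the outcomes $\theta_1,\dots,\theta_N$ are i.i.d. with law $g$ and independent of $Z$. *Oracle imputation* keeps $\theta_{U(Z)}$ and replaces the other coordinates by independent draws from $g$. Given independent imputations $\theta^{(1)},\theta^{(2)},\dots$, put
$$q_0=p(Z;\theta),\qquad q_j=p(Z;\theta^{(j)}),\qquad p_M=\frac1M\sum_{j=1}^Mq_j,\qquad p_\infty=\lim_{M\to\infty}p_M .$$
Then $p_\infty$ is the *p*-value of their oracle test IRT$_{\rm o}$.

Our first two theorems do not require $g$ to be known. Call an imputation *coherent* if there is a $\sigma$-field $\mathcal G$ of observable events such that, given $(Z,\theta)$, the values $q_1,q_2,\dots$ are independent draws from the law of $q_0$ given $\mathcal G$. In that case $q_0,q_1,\dots$ are exchangeable and $p_\infty=\mathbb E(q_0\mid\mathcal G)$. Oracle imputation is coherent, and so are the following two.

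**Example 1 (Rank statistics).** Let $g$ be continuous and unknown, and let $T(z,\theta)$ use only the ordering of $\theta_{U(z)}$. Impute an ordering of all $N$ units uniformly among those compatible with the observed ordering. Here $\mathcal G$ is generated by $Z$ and the observed ordering.

**Example 2 (Normal outcomes).** Let $g$ be normal with unknown mean and variance, and let $T$ be the absolute difference in means. Standardizing $\theta$ by the observed mean and standard deviation does not change $q_0$. Given $Z$, the standardized missing values have a known multivariate $t$ law and are independent of the standardized observed values. Impute from that law. Here $\mathcal G$ is generated by $Z$ and the standardized observed values.

### 2.3. Finite-population Type I Error

For $\alpha\in(0,1)$ and $M\in\{1,2,\dots,\infty\}$, define
$$A_M(\theta)=\mathbb P(p_M\le\alpha\mid\theta),$$
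where the probability is over the assignment and the imputations. For oracle imputation, Han et al. proved $\mathbb EA_\infty\le2\alpha$. Exchangeability and (1) give $\mathbb EA_1\le\alpha$.

The next example shows that a large sample does not make $A_\infty$ concentrate.

**Example 3 (Difference in means).** Let half of the units form a clique and let the rest be isolated. Take $g=\mathcal N(0,1)$, treat units independently with probability $1-\rho$, and test for spillover by the absolute difference in means. Put $s_i=1$ on the clique and $s_i=-1$ elsewhere. The signed difference in means, multiplied by $\sqrt N/2$, is
$$X=\frac1{\rho\sqrt N}\sum_{i\in U(Z)}s_i\theta_i+o_p(1).$$
Given $\theta$, this is asymptotically $\mathcal N(V,(1-\rho)/\rho)$, where $V=N^{-1/2}\sum_is_i\theta_i$ is standard normal. Its reference law under oracle imputation is asymptotically $\mathcal N(\rho X,(1-\rho^2)/\rho)$. The test therefore rejects when $|X|$ is large, and $A_\infty$ is near one when $|V|$ is large. Hence $\liminf_N\mathbb P(A_\infty\ge\beta)>0$ for all $\alpha,\beta\in(0,1)$.

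## 3. Theoretical Results

### 3.1. Arbitrary Designs

We first determine which laws the inflation factor $A_\infty/\alpha$ can have.

**Theorem 1.** *(i) For every design, statistic and coherent imputation,*
$$\mathbb E(A_\infty-\alpha)^2\le\alpha^2 .$$
*(ii) Conversely, let $Y\ge0$ satisfy $\mathbb E(Y-1)^2\le1$. There is a sequence of levels, outcome laws and tests of no spillover, with oracle imputation, along which $A_\infty/\alpha\to Y$ in distribution. The designs can be Bernoulli with any prescribed treatment probability in $(0,1)$.*

Part (i) implies $\mathbb EA_\infty\le2\alpha$. It also shows that the average error can be close to $2\alpha$ only if the error is close to $2\alpha$ for most populations. Part (ii) with $Y=2$ shows that the factor two is sharp even for i.i.d. outcomes and an observable statistic.

**Corollary 1.** *Under the assumptions of Theorem 1(i), for $k\ge1$,*
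$$\mathbb P\{A_\infty\ge(1+k)\alpha\}\le k^{-2},$$
*and no smaller bound depending only on $k$ is valid. If $\hat p-p_\infty\to0$ in probability along a sequence of problems with $\alpha$ fixed, the same bound holds in the limit superior for the test based on $\hat p$.*

The last statement covers estimated imputation under the conditions of Lemma 1 or Theorem 2 of Han et al. It also covers their Monte Carlo algorithm as the number of draws grows.

In Example 1, the corollary needs no sampling model. For any $N$ distinct numbers, the type I error is below $(1+k)\alpha$ for all but a fraction $k^{-2}$ of the $N!$ ways of attaching them to the units.

Next, we determine how many imputations are needed for a guarantee of this order.

**Theorem 2.** *Let $\alpha,\beta\in(0,1)$ and $M\in\{1,2,\dots,\infty\}$. For every design, statistic and coherent imputation,*
$$\mathbb EA_M^2\le4\alpha\Big(\alpha+\frac1M\Big),\qquad\text{and hence}\qquad\mathbb P(A_M\ge\beta)\le\frac4{\beta^2}\,\alpha\Big(\alpha+\frac1M\Big).$$
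*Conversely, some test of no spillover with oracle imputation has*
$$\mathbb P(A_M\ge\beta)\ge\frac{(1-\beta)^2}{40}\,\alpha\Big(\alpha+\frac1M\Big).$$

One imputation can thus fail on a fraction of order $\alpha$ of populations, as the jackknife+ can. Order $1/\alpha$ imputations are necessary and sufficient to reduce this fraction to order $\alpha^2$.

### 3.2. Designs That Spread the Missing Outcomes

In the extremal examples for Theorem 2, only one outcome is missing. Higher missing rates improve the guarantee. For $\rho\in(0,1)$, call the design *$\rho$-spread* if
$$\mathbb P\{S\subseteq U(Z)\}\le\rho^{|S|}\qquad\text{for every set }S\text{ of units}. \tag{2}$$
By the *$\rho$-Bernoulli design* we mean that units are treated independently with probability $1-\rho$ and that $U(z)$ is the untreated set. It satisfies (2) with equality.

**Theorem 3.** *Fix $\rho,\beta\in(0,1)$ and use oracle imputation.*

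*(i) For every $\varepsilon>0$ there is $C=C(\rho,\beta,\varepsilon)$ such that*
$$\mathbb P(A_\infty\ge\beta)\le C\alpha^{1+1/\rho-\varepsilon}$$
*for every $\alpha$, $N$, $g$, $T$ and every $\rho$-spread design.*

*(ii) For every $\alpha$ there are $N$, a binary outcome law and a statistic for which the $\rho$-Bernoulli design gives*
$$\mathbb P(A_\infty\ge\beta)\ge\tfrac18\{(1-\beta)\alpha/16\}^{1+1/\rho}.$$

The two terms of the exponent have separate sources. One factor $\alpha$ is the cost of observing data that lead to rejection. A further factor $\alpha^{1/\rho}$ is the cost of the unobserved outcomes making a fixed fraction of assignments at least as extreme.

A fixed number of imputations gives a different exponent.

**Theorem 4.** *Fix $\rho,\beta\in(0,1)$ and $M<\infty$, and put $c_\rho=\log\{1/(1-\rho)\}$. Under oracle imputation and the $\rho$-Bernoulli design,*
$$\sup_{N,g,T}\mathbb P(A_M\ge\beta)=\alpha^{1+1/c_\rho+o(1)}\qquad\text{as }\alpha\to0 .$$

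Since $c_\rho>\rho$, full averaging strictly improves the worst-case exponent at every missing rate. As the missing rate tends to zero, the exponents in Theorems 3 and 4 tend to $2$ and $1$, the values for arbitrary designs.

## 4. Application to Common Designs

At $\alpha=0.05$, the $2\alpha$ bound allows one population in $5$ to have type I error of one half. Corollary 1 allows one in $81$. At $\alpha=0.01$, the figures are one in $25$ and one in $2401$.

Theorem 3 applies to all three kinds of experiment considered by Han et al.

**Clustered interference.** Suppose that $K_1$ of $K$ clusters of size $n$ are selected at random, and that one random unit in each is treated. Let $S$ have $s_k$ units in cluster $k$. The selection indicators are negatively associated (Joag-Dev and Proschan, 1983), so
$$\mathbb P\{S\subseteq U(Z)\}\le\prod_k\Big(1-\frac{K_1}{K}\frac{s_k}{n}\Big)\le\Big(1-\frac{K_1}N\Big)^{|S|}.$$
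Thus (2) holds with $\rho=1-K_1/N$.

**Spatial interference.** Their Bernoulli designs have the following worst-case exponents, for any interference radius.

| Treatment probability | 0.2 | 0.5 | 0.8 |
|---|---|---|---|
| Fixed number of imputations | 1.62 | 2.44 | 5.48 |
| Full average | 2.25 | 3 | 6 |

**Several treatments.** In their insurance example, $U(Z)$ lies within one treatment arm. Under stratified complete randomization, (2) holds with $\rho$ equal to the largest fraction of a stratum assigned to that arm.

## 5. Discussion

Averaging over imputations may double the mean type I error, but it reduces the probability of a badly miscalibrated population from order $\alpha$ to order $\alpha^2$. This supports drawing a new imputation at every iteration, as the algorithm of Han et al. does. The proof of Theorem 1(i) uses only (1) and the identity $p_\infty=\mathbb E(q_0\mid\mathcal G)$. It therefore also bounds the frequentist size of any posterior predictive test at a parameter drawn from the prior.

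The results have three limitations. First, the lower bounds use specially constructed statistics, and the difference in means may have larger exponents. Second, the constants in Theorems 3 and 4 are not optimized, so Corollary 1 is the bound to use at conventional levels. Third, imputation from the empirical distribution is not coherent in general, and it is covered only through the last statement of Corollary 1.

# Supplementary Material

## A. Proofs

Throughout, $e_j$ denotes the assignment that treats only unit $j$. In all lower bounds, $U(z)$ is the untreated set.

### A.1. Proof of Theorem 1

**Part (i).** For any event $E$, inequality (1) gives
$$\mathbb E(q_01_E\mid\theta)=\int_0^1\mathbb P(E,\,q_0>t\mid\theta)\,dt\ge\int_0^1\{\mathbb P(E\mid\theta)-t\}_+\,dt=\tfrac12\mathbb P(E\mid\theta)^2. \tag{A1}$$
Take $E=\{p_\infty\le\alpha\}$, which belongs to $\mathcal G$. Then
$$\tfrac12\mathbb EA_\infty^2\le\mathbb E(q_01_E)=\mathbb E(p_\infty1_E)\le\alpha\,\mathbb EA_\infty .$$
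This rearranges to the claim.

**Part (ii).** Replace $Y$ by $1+(1-\varepsilon)(Y-1)$ for small $\varepsilon$, and then by the empirical law of a large sample. By a diagonal argument, it suffices to treat $Y$ uniform on a list of positive numbers $y_0,\dots,y_{m-1}$ with
$$s:=\sum_ky_k>1,\qquad\sum_ky_k^2<2s .$$

Like Bian and Barber (2023), we use a sum modulo $m$. Let $\theta_i=K_i+V_i$, where $\mathbb P(K_i=k)=y_k/s$ and $V_i$ is an independent uniform variable on $[0,1)$. A Bernoulli design gives all the $e_j$ the same probability, say $\kappa/N$. Set $\alpha=\kappa/s$ and
$$T(e_j,\theta)=1\Big\{\sum_{i\ne j}K_i\equiv0\ (\mathrm{mod}\ m)\Big\}\Big(1+\sum_{i\ne j}V_i\Big).$$
Set $T=0$ at all other assignments. When $T=0$, the *p*-value is one.

Let $S=\sum_iK_i\bmod m$. Then $T(e_j,\theta)>0$ exactly when $K_j=S$, and in that case
$$p(e_j;\theta)=\frac\kappa N\,\#\{i:K_i=K_j,\ V_i\le V_j\}.$$
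The condition $T(e_j,\theta)>0$ does not involve $\theta_j$, so this formula also holds for every imputation. Integrating over $\theta_j$ gives
$$\frac{p_\infty}{\kappa}=\frac1N\Big\{1+\sum_{i\ne j}\frac{y_{K_i}}s(1-V_i)\Big\}\longrightarrow\frac{\sum_ky_k^2}{2s^2}<\frac1s$$
in probability as $N\to\infty$, uniformly over such $j$.

With probability tending to one, the test therefore rejects exactly at those $e_j$ with $K_j=S$. It follows that $A_\infty/\alpha=y_S+o_p(1)$. Since every $y_k$ is positive, $S$ is asymptotically uniform on $\{0,\dots,m-1\}$. ∎

### A.2. Proof of Corollary 1

The bound is Markov's inequality applied to $(A_\infty-\alpha)^2$. For sharpness, apply Theorem 1(ii) with $Y=1+k'$ with probability $k'^{-2}$ and $Y=1$ otherwise, and let $k'\downarrow k$.

For the last statement, note that
$$\mathbb P(\hat p\le\alpha\mid\theta)\le\mathbb P(p_\infty\le\alpha+\delta\mid\theta)+\mathbb P(|\hat p-p_\infty|>\delta\mid\theta).$$
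The final term tends to zero in probability. Apply Theorem 1(i) at level $\alpha+\delta$, and let $\delta\downarrow0$. ∎

### A.3. Proof of Theorem 2

**Upper bound.** The case $M=\infty$ follows from $\mathbb EA_\infty^2\le2\alpha\,\mathbb EA_\infty\le4\alpha^2$. For finite $M$, let $E_j=\{\sum_{l\ne j}q_l\le M\alpha\}$, where $j$ and $l$ range over $0,\dots,M$. By (A1) and exchangeability,
$$\tfrac12\mathbb EA_M^2\le\mathbb E(q_01_{E_0})=\frac1{M+1}\,\mathbb E\sum_jq_j1_{E_j}\le\frac{M\alpha+1}{M+1}\,\mathbb P\Big(\bigcup_jE_j\Big).$$
On the union, $\sum_l(2\alpha-q_l)_+\ge M\alpha$. By (1), each summand has mean at most $2\alpha^2$. The union therefore has probability at most $2\alpha(M+1)/M$, which gives the bound.

**Lower bound.** The construction adapts the coding strategy for the hat-guessing game (Lenstra and Seroussi, 2002). Take an integer $m\ge2$ and a number $\eta\in(0,1)$. By Bertrand's postulate there is a prime $\ell\in(2m/\eta,4m/\eta]$. Let $N=\ell-1$, let $Z$ be uniform on $e_1,\dots,e_N$, and let $g$ be uniform on $\{0,\dots,m-1\}$.

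Let $r$ be a most likely value of $\sum_ii\theta_i\bmod\ell$, and let $B$ be the set of $\theta$ that attain it. Then $\mathbb P(B)\ge1/\ell\ge\eta/(4m)$. Set $T(e_j,\theta)=1$ if some value of the $j$th coordinate puts $\theta$ in $B$, and $T(e_j,\theta)=0$ otherwise.

If $\xi\notin B$, then $T(e_j,\xi)=1$ requires $jd\equiv r-\sum_ii\xi_i\pmod\ell$ for some $d\in\{\pm1,\dots,\pm(m-1)\}$. This holds for at most $2(m-1)\le\eta N$ indices $j$.

Now let $\theta\in B$. The observed statistic equals one. An imputation lies in $B$ only if it restores the true value, which has probability $1/m$. Every other imputation gives a *p*-value of at most $\eta$. We make two choices of parameters.

- For finite $M$, take $\eta=\alpha$ and $m=\lceil M/(1-\beta)\rceil$. All $M$ imputations miss $B$ with probability at least $1-M/m\ge\beta$. Hence $A_M\ge\beta$ on $B$, and $\mathbb P(B)\ge(1-\beta)\alpha/(8M)$.
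- For any $M$, take $\eta=(1-\beta)\alpha/2$ and $m=\lceil1/\eta\rceil$. On $B$ we have $\mathbb E(p_M\mid\theta)\le2\eta$, so $A_M\ge\beta$ by Markov's inequality. Here $\mathbb P(B)\ge(1-\beta)^2\alpha^2/32$.

The larger of the two bounds is at least $(1-\beta)^2\alpha(\alpha+1/M)/40$. ∎

### A.4. Relative Entropy

Given laws $\nu$ and $\mu$, write $D(X)$ for the Kullback–Leibler divergence of the law of $X$ under $\nu$ from its law under $\mu$. Put $D(X\mid Y)=D(X,Y)-D(Y)$, the $\nu$-average divergence between the conditional laws. Below, $\nu$ always has a bounded density with respect to $\mu$, so these quantities are finite. We use three standard facts.

**(D1)** If $\nu(X\in E)=1$, then $D(X)\ge\log\{1/\mu(X\in E)\}$.

**(D2)** If $X$ and $Y'$ are conditionally independent given $Y$ under $\mu$, then $D(X\mid Y)\le D(X\mid Y,Y')$. The difference is a conditional mutual information under $\nu$.

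**(D3)** Let $X_1,\dots,X_N$ be conditionally independent given $Y$ under $\mu$. The chain rule and (D2) give
$$\sum_iD(X_i\mid Y)\le D(X\mid Y)\le\sum_iD(X_i\mid X_{-i},Y).$$
Let $S_t$ contain each index independently with probability $t$, and put $f(t)=\mathbb E_{S_t}D(X_{S_t}\mid Y)$. Then
$$f'(t)=\sum_i\mathbb E_{S_t}D(X_i\mid X_{S_t\setminus i},Y)\le\frac{f(1)}{1-t}.$$
The inequality holds because $f\ge0$ and, by (D2), $f'$ is nondecreasing.

### A.5. Proof of Theorem 3(i)

We first extend Shearer's inequality (Chung et al., 1986) to a random set that may depend on the outcomes.

**Lemma A1.** *Let $\theta=(\theta_i)_{i\in I}$ for a set $I$ of units, and let $\mu=g^{\otimes I}\otimes F$. Suppose that $\nu\{i\in U(Z)\mid\theta\}\le\sigma$ almost surely for every $i\in I$. Let $E$ be an event determined by $(Z,\theta_{U(Z)\cap I})$ with $\nu(E)=1$. Then, for $s>\sigma$,*
$$\log\frac1{\mu(E)}\le sD(\theta)+\Big\{1+\frac1{2(s-\sigma)}\Big\}D(Z\mid\theta).$$

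*Proof.* Order $I$, and let $f_i$ be the $g$-density of $\theta_i$ given $\theta_{<i}$ under $\nu$. For fixed $z$, generate the coordinates in order, drawing $\theta_i$ from $g$ if $i\in U(z)$ and from $f_i\,dg$ otherwise. Under this hybrid law, the coordinates in $U(z)\cap I$ are i.i.d. from $g$. The section of $E$ at $z$ therefore has the same probability as under $g^{\otimes I}$. Changing measure to $\nu$ and summing over $z$ gives
$$\mu(E)\ge\mathbb E_\nu\Big[\frac{F(Z)}{\nu(Z\mid\theta)}\prod_{i\in U(Z)\cap I}f_i^{-1}\Big].$$
Put $\pi_i=\nu\{i\in U(Z)\mid\theta_{\le i}\}$ and $w_i=s-\pi_i\ge s-\sigma$. By Jensen's inequality,
$$\log\frac1{\mu(E)}\le D(Z\mid\theta)+\sum_i\mathbb E_\nu(\pi_i\log f_i)=D(Z\mid\theta)+sD(\theta)-\sum_i\mathbb E_\nu(w_i\log f_i).$$

Let $\bar w_i=\mathbb E_\nu(w_i\mid\theta_{<i})$. Since $\log x\le x-1$ and $\mathbb E_\nu(f_i^{-1}\mid\theta_{<i})\le1$,
$$\mathbb E_\nu\Big(w_i\log\frac{\bar w_i}{w_if_i}\Big)\le\mathbb E_\nu\Big(\frac{\bar w_i}{f_i}-w_i\Big)\le0 .$$
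Consequently,
$$-\mathbb E_\nu(w_i\log f_i)\le\mathbb E_\nu\Big(w_i\log\frac{w_i}{\bar w_i}\Big)\le\frac{\mathbb E_\nu(w_i-\bar w_i)^2}{s-\sigma}\le\frac{\mathrm I_\nu(Z;\theta_i\mid\theta_{<i})}{2(s-\sigma)}.$$
Here $\mathrm I_\nu$ is mutual information, and the last step is Pinsker's inequality. The mutual informations sum to $\mathrm I_\nu(Z;\theta)\le D(Z\mid\theta)$. ∎

Now fix $\rho<\sigma_0<\sigma<s<1$ with $1/s\ge1/\rho-\varepsilon$, and put $\delta=1-\sigma_0/\sigma$. Let $B=\{A_\infty\ge\beta\}$, and assume $\mathbb P(B)>0$. Let $\mathcal R(\theta)$ be the set of assignments at which the test rejects.

**Step 1: a common set of observed units.** This step is the maximal-core argument of Alweiss et al. (2021). For $\theta\in B$, choose an inclusion-maximal set $J=J(\theta)$ such that
$$\mathcal R'=\{z\in\mathcal R(\theta):J\subseteq U(z)\}\qquad\text{satisfies}\qquad F(\mathcal R')\ge\beta\sigma_0^{|J|}.$$
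Such a set exists because the empty set qualifies. By (2), $|J|\le j_0:=\log(1/\beta)/\log(\sigma_0/\rho)$. Hence $F(\mathcal R')\ge\gamma:=\beta\sigma_0^{j_0}$. By maximality,
$$F\{i\in U(Z)\mid\mathcal R'\}\le\sigma_0\qquad\text{for every }i\notin J.$$

**Step 2: two assignments.** Sort $\mathcal R'$ by $T(\cdot,\theta)$ and write $F(\cdot\mid\mathcal R')=\delta F_1^\theta+(1-\delta)F_2^\theta$. Here $F_1^\theta$ is the normalized lowest fraction $\delta$ of the mass, with one atom split if necessary. These choices involve finitely many comparisons and can be made measurably.

Let $\mu=g^{\otimes N}\otimes F\otimes F$. Under $\nu$, draw $\theta$ from $\mathbb P(\cdot\mid B)$, and then draw $Z_1\sim F_1^\theta$ and $Z_2\sim F_2^\theta$ independently. Almost surely under $\nu$, the test rejects at $Z_1$ and $T(Z_2,\theta)\ge T(Z_1,\theta)$. Because $J(\theta)\subseteq U(Z_1)$,
$$\nu\{i\in U(Z_2)\mid\theta,Z_1\}\le\frac{\sigma_0}{1-\delta}=\sigma\qquad\text{for every }i\notin U(Z_1). \tag{A2}$$
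Moreover,
$$D(Z_1\mid\theta)\le c_1:=\log\frac1{\delta\gamma},\qquad D(Z_2\mid\theta,Z_1)\le c_2:=\log\frac1{(1-\delta)\gamma}.$$

**Step 3: the entropy bound.** Let $X=(Z_1,\theta_{U(Z_1)})$. The chain rule gives
$$\log\frac1{\mathbb P(B)}+c_1\ge D(\theta,Z_1)=D(X)+D(\theta\mid X).$$
The rejection region has $\mu$-probability at most $2\alpha$, so $D(X)\ge\log\{1/(2\alpha)\}$ by (D1).

Given $X$, the event $\{T(Z_2,\theta)\ge T(Z_1,\theta)\}$ is determined by $Z_2$ and the outcomes in $U(Z_2)\setminus U(Z_1)$. Its conditional probability is $p_\infty\le\alpha$ under $\mu$ and one under $\nu$. By (A2), Lemma A1 applies conditionally on $X$ with $I=U(Z_1)^c$. Averaging over $X$ gives
$$\log\frac1\alpha\le sD(\theta\mid X)+\Big\{1+\frac1{2(s-\sigma)}\Big\}c_2 .$$
Combining these bounds yields $\mathbb P(B)\le C\alpha^{1+1/s}$, where $C$ depends only on $\rho$, $\beta$ and $\varepsilon$. ∎

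### A.6. Proof of the Upper Bound in Theorem 4

Let $R_i=1\{i\in U(Z)\}$, and let $\xi$ be one oracle imputation. The triples $(\theta_i,R_i,\xi_i)$ are i.i.d. We bound the information that $\xi$ carries about which coordinates were imputed. Samorodnitsky (2016) compared noise with erasure to obtain upper bounds on the divergence of a noisy vector; the comparison needed here goes the other way. We begin with one unit.

**Lemma A2.** *Let $\mu$ be the law of one triple $(\theta,R,\xi)$. For every $c>c_\rho$ there is $C=C(\rho,c)$ such that, for every $\nu$,*
$$D(R\mid\xi)\le c\,D(\theta\mid R,\xi)+C\,D(R,\xi\mid\theta).$$

*Proof.* For $x,y\ge0$, put $n=\rho x+(1-\rho)y$ and
$$d(x,y)=x\log\frac xy-x+y,\qquad\Gamma(x,y)=\rho\,d(x,n)+(1-\rho)\,d(y,n).$$
We need three properties of $\Gamma$.

*(a) $\Gamma(x,y)\le c_\rho(1-\rho)\,d(x,y)$.* By homogeneity, take $y=1$. Let $h(x)$ be the right side minus the left side. Then $h(0)=h(1)=h'(1)=0$ and
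$$h''(x)=\frac{1-\rho}x\Big(c_\rho-\frac\rho n\Big).$$
Since $\rho<c_\rho<\rho/(1-\rho)$, there is $x_0\in(0,1)$ such that $h$ is concave on $[0,x_0]$ and convex on $[x_0,\infty)$. The tangent at $1$ gives $h\ge0$ on $[x_0,\infty)$. Concavity and $h(0)=0$ then give $h\ge0$ on $[0,x_0]$.

*(b) $\Gamma(x,y)\ge\rho(1-\rho)(\sqrt x-\sqrt y)^2$.* Apply $d(x,y)\ge(\sqrt x-\sqrt y)^2$ to both terms of $\Gamma$, and minimize over $\sqrt n$.

*(c) $\sqrt\Gamma$ is a Lipschitz function of $(\sqrt x,\sqrt y)$.* We have $\partial\Gamma/\partial x=\rho\log(x/n)$. For positive $x\ne y$ and $t=x/n\in(0,1/\rho]$,
$$\Big(\frac{\partial\sqrt\Gamma}{\partial\sqrt x}\Big)^2=\frac{\rho^2x\log^2t}{\Gamma}\le\frac{\rho\,t\log^2t}{d(t,1)}.$$
The right side is bounded on this range. The other derivative is treated in the same way.

Let $\rho u$, $(1-\rho)v$ and $(1-\rho)w$ be the $g$-densities of $\nu(R=1,\theta\in\cdot)$, $\nu(R=0,\theta\in\cdot)$ and $\nu(R=0,\xi\in\cdot)$. Put $m=\int v\,dg=\int w\,dg$. Since $\xi=\theta$ when $R=1$,
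$$D(R\mid\xi)=\int\Gamma(u,w)\,dg,\qquad D(R\mid\theta)=\int\Gamma(u,v)\,dg .$$
Applying (D2) conditionally on $R=0$ gives
$$D(\theta\mid R,\xi)\ge(1-\rho)\int d(v,m)\,dg,\qquad D(\xi\mid R,\theta)\ge(1-\rho)\int d(w,m)\,dg .$$
By (c), followed by (a) and (b),
$$\begin{aligned}\Gamma(u,w)&\le\frac c{c_\rho}\,\Gamma(v,m)+C'\{(\sqrt u-\sqrt v)^2+(\sqrt w-\sqrt m)^2\}\\&\le c(1-\rho)\,d(v,m)+C\{\Gamma(u,v)+(1-\rho)\,d(w,m)\}.\end{aligned}$$
Integrating with respect to $g$ proves the lemma. ∎

If $p_M\le\alpha$, then at least half of $q_1,\dots,q_M$ are at most $2\alpha$. So $A_M$ at level $\alpha$ is at most twice $A_1$ at level $2\alpha$, and it suffices to treat $M=1$.

Write $W_i=(R_i,\xi_i)$, and let $\mu$ be the law of $(\theta,W)$. Let $E=\{p(Z;\xi)\le\alpha\}$ and $B=\{A_1\ge\beta\}$, and assume $\mathbb P(B)>0$. Put
$$\mu'=\mu(\cdot\mid B),\qquad\nu=\mu'(\cdot\mid E),\qquad K=\log\frac1{\mathbb P(B)},\qquad L=\log\frac1\alpha,\qquad b=\log\frac1\beta .$$
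Then $\nu\le\mu'/\beta$, $D(W\mid\theta)\le b$ and $D(\theta,W)\le K+b$. Under $\mu$, the vectors $R$ and $\xi$ are independent, so $\mu(E\mid\xi)\le\alpha$ by (1). By (D1) and the chain rule,
$$D(R\mid\xi)\ge L,\qquad D(\theta\mid W)\le K+b-L . \tag{A3}$$

Fix $\delta\in(0,1)$, and let $S$ contain each unit independently with probability $1-\delta$. We bound $\mathbb E_SD(R_S\mid\xi_S)$ from both sides.

**Step 1: lower bound.** Since $D(\xi_S)\le D(\xi)$,
$$D(R_S\mid\xi_S)\ge D(W_S)-D(\xi)=D(R\mid\xi)-D(W\mid W_S).$$
Write $D'$ for divergences of $\mu'$ from $\mu$. Let $h_S$ be the density of the conditional law of $W$ given $W_S$ under $\mu'$, relative to that under $\mu$. The divergence of $\nu$ from $\mu'$ is at most $b$, so
$$D(W\mid W_S)\le b+\mathbb E_\nu\log h_S\le b+\beta^{-1}\mathbb E_{\mu'}(\log h_S)_+\le b+\beta^{-1}\{D'(W\mid W_S)+1\}.$$
The last step uses $\mathbb E_{\mu'}(\log h_S)_-\le\mathbb E_{\mu'}h_S^{-1}\le1$.

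Let $f(t)=\mathbb E_{S_t}D'(\theta_{S_t})$, so that $f(1)=K$. Conditioning on $B$ affects neither $R$ nor the fresh draws. By (D3),
$$\mathbb E_SD'(W\mid W_S)=f(\rho)-f\{(1-\delta)\rho\}\le\frac{\delta\rho K}{1-\rho}.$$
With (A3), this gives
$$\mathbb E_SD(R_S\mid\xi_S)\ge L-b-\frac1\beta-\frac{\delta\rho K}{\beta(1-\rho)} . \tag{A4}$$

**Step 2: upper bound.** Fix $c>c_\rho$. Apply (D3), then Lemma A2 conditionally on $W_{S\setminus i}$, and then (D2):
$$\begin{aligned}D(R_S\mid\xi_S)&\le\sum_{i\in S}D(R_i\mid\xi_i,W_{S\setminus i})\\&\le\sum_{i\in S}\{c\,D(\theta_i\mid W_S)+C\,D(W_i\mid\theta_i,W_{S\setminus i})\}\\&\le c\sum_iD(\theta_i\mid W)+C\sum_iD(W_i\mid\theta,W_{S\setminus i}).\end{aligned}$$
By (D3), the first sum is at most $D(\theta\mid W)$, and the second has mean at most $D(W\mid\theta)/\delta$. Hence, by (A3),
$$\mathbb E_SD(R_S\mid\xi_S)\le c(K+b-L)+Cb/\delta . \tag{A5}$$

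Comparing (A4) with (A5) gives
$$\Big\{c+\frac{\delta\rho}{\beta(1-\rho)}\Big\}K\ge(1+c)L-C'',$$
where $C''$ depends only on $\rho,\beta,c$ and $\delta$. Let $\alpha\to0$, and then let $\delta\downarrow0$ and $c\downarrow c_\rho$. This shows that $K/L\ge1+1/c_\rho-o(1)$ uniformly in $N$, $g$ and $T$. ∎

### A.7. Proof of the Lower Bounds in Theorems 3 and 4

The statistic is a version of the tribes function of Ben-Or and Linial (1985). Put $\eta=(1-\beta)/16$, and let $\lambda>0$ be such that $G=\lfloor\eta\alpha e^{\rho\lambda}\rfloor\ge1$. Take $G$ blocks of $n$ units with $\theta_i\sim\mathrm{Bernoulli}(\lambda/n)$, where $n>\lambda$ is large enough that $(1-\lambda/n)^n\ge e^{-\lambda}/2$. Let $T(z,\theta)=1$ if some block contains no untreated unit with $\theta_i=1$, and let $T(z,\theta)=0$ otherwise.

Let $B_1$ be the event that all outcomes in the first block are zero. On $B_1$, the observed statistic equals one. If an imputation $\xi$ has $n_k$ ones in block $k$, a union bound gives
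$$p(Z;\xi)\le(1-\rho)^{n_1}+\sum_{k=2}^G(1-\rho)^{n_k}. \tag{A6}$$
Given $B_1$, we have $n_1\sim\mathrm{Bin}(n,(1-\rho)\lambda/n)$ and $n_k\sim\mathrm{Bin}(n,\lambda/n)$ for $k\ge2$. The first term of (A6) thus has conditional mean at most $e^{-\rho(1-\rho)\lambda}$. The sum has conditional mean at most $Ge^{-\rho\lambda}\le\eta\alpha$.

Suppose that $\lambda$ is chosen so that
$$\mathbb P(p_M>\alpha\mid B_1)\le(1-\beta)/4 . \tag{A7}$$
Markov's inequality then gives $\mathbb P(A_M<\beta\mid B_1)\le1/4$. The probability that another block is also all zero is at most $Ge^{-\lambda}\le1/4$. Summing over the $G$ possible positions of a unique all-zero block, we obtain
$$\mathbb P(A_M\ge\beta)\ge\tfrac12G\,\mathbb P(B_1)\ge\tfrac18\,\eta\alpha\,e^{-(1-\rho)\lambda}. \tag{A8}$$

**Full average.** Choose $\lambda$ with $\rho(1-\rho)\lambda=\log\{1/(\eta\alpha)\}$. Then $G\ge1$ and $\mathbb E(p_\infty\mid B_1)\le2\eta\alpha$, so (A7) holds by Markov's inequality. The right side of (A8) equals $(\eta\alpha)^{1+1/\rho}/8$. This proves Theorem 3(ii).

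**Fixed $M$.** Fix $\varepsilon>0$, and choose $\lambda$ with $(1-\rho)\lambda=(1+\varepsilon)\log(2/\alpha)/c_\rho$. Since $c_\rho<\rho/(1-\rho)$, we have $G\ge1$ for small $\alpha$.

By Chebyshev's inequality, with conditional probability tending to one, all $M$ imputations have $n_1\ge\log(2/\alpha)/c_\rho$. The first term of (A6) is then at most $\alpha/2$ for each of them. The sum in (A6), averaged over the $M$ imputations, exceeds $\alpha/2$ with conditional probability at most $2\eta$. So (A7) holds for small $\alpha$, and (A8) gives
$$\mathbb P(A_M\ge\beta)\ge\tfrac18\,\eta\alpha\,(\alpha/2)^{(1+\varepsilon)/c_\rho}.$$
Since $\varepsilon$ is arbitrary, this matches the upper bound of Section A.6 and completes the proof of Theorem 4. ∎
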